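\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,url}
\usepackage{algorithm,algpseudocode,float}
\usepackage{times}
\usepackage[margin=1.08in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\X}{{\cal X}}
\newcommand{\bigO}{{\cal O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bB}{\mathbf{B}}

\title{How Much Regularization Does Momentum Need in Frank Wolfe?}
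\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated Frank Wolfe (AFW) method is obtained from the dual averaging form of the accelerated gradient method by deleting a quadratic regularizer of weight $2L$ from the momentum update. We determine how much of this regularizer must be restored to recover acceleration. For $L$-smooth, $qL$-strongly convex objectives ($0\le q<1$) on compact convex sets, and step sizes $\frac{2}{k+3}$, the critical weight is
\[
\mu^*=2L\Big[\tfrac34+\big(\tfrac12-\sqrt q\big)_+^2\Big].
\]
The error is $\bigO(\frac1{k^2})$ above $\mu^*$, and $\bigO(\frac{\ln k}{k^2})$ at $\mu^*$. For each $\bar\mu<\mu^*$, we construct one finite-dimensional problem with an active constraint on which all weights in $[0,\bar\mu]$ produce exactly the iterates of AFW, and the error is $\Theta(\frac1k)$ as $k\to\infty$. For merely convex objectives, $\mu^*=2L$ and the problem lies in $\mathbb R^6$. In this case, underestimating $L$ by one percent already reduces the worst-case rate of the accelerated method to that of Frank Wolfe.
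\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{align}\label{eq.prob}
\min_{\bx\in\X} f(\bx)
\end{align}
in which $f$ is convex with an $L$-Lipschitz gradient, and $\X\subset\mathbb R^d$ is compact and convex. A solution is denoted by $\bx^*$. The Frank Wolfe (FW) method \citep{frank1956,jaggi2013} minimizes one linear function over $\X$ per iteration and has error $\bigO(\frac1k)$. The accelerated gradient method (AGM) \citep{nesterov2004} uses projections and has error $\bigO(\frac1{k^2})$.

\citet{li2020} observed that the momentum update of AGM is an FW step plus a quadratic regularizer whose weight decays from $\mu_0=2L$. Their accelerated Frank Wolfe (AFW) method keeps the momentum and drops the regularizer. They proved a rate $\tilde\bigO(\frac1{k^2})$ on certain active norm balls, and $\bigO(\frac1k)$ in general. They attribute the general loss of acceleration to the missing regularizer, without which the subproblem may have several solutions and consecutive solutions may be far apart.

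This explanation raises a quantitative question. Every weight $\mu_0>0$ makes the solution of the subproblem unique and Lipschitz in its data. One might therefore expect that a small weight improves on $\frac1k$, at least eventually on each fixed problem. We show that this is false, and we find the exact weight at which acceleration begins.

\subsection{Related works}

\textit{Momentum in FW.} AFW is closely related to the primal-dual averaging method of \citet{lan2013}. \citet{wirth2023} showed that plain FW with open-loop step sizes also attains $\bigO(\frac1{k^2})$ on strongly convex sets when the gradient is bounded away from zero. \citet{martinez2025} analyze an optimistic FW method that allows a convex regularizer, and obtain $\bigO(\frac1k)$. With its full weight, the method studied below is the accelerated method of \citet{tseng2008}, up to a shift of indices. It is also known as the method of similar triangles \citep{gasnikov2018}.

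\textit{Lower bounds for FW.} The $\Omega(\frac1k)$ bounds of \citet{jaggi2013} and \citet{lan2013}, which \citet{li2020} invoke for tightness, use a dimension that grows with $k$. They do not determine the rate on a fixed problem. Nor do they apply when $\mu_0>0$, since the subproblem is then a projection. \citet{canon1968} gave fixed problems on which FW with line search is slow. For strongly convex sets, recent lower bounds cover FW with line search or short steps \citep{halbey2026} and methods based on linear minimization \citep{grimmer2026}. These also do not cover projections.

\textit{Momentum with long steps.} Without constraints, a weight below $2L$ amounts to a step longer than $\frac1L$. On quadratics, Nesterov's method with momentum close to one is stable up to the step $\frac4{3L}$; see \citep{lessard2016,goujaud2023}. This step corresponds to $\mu_0=\frac32L$. For constant parameters, cycles have been found for Nesterov's method \citep{goujaud2023}, the heavy-ball method \citep{lessard2016,goujaud2025}, and heavy-ball FW \citep{odonoghue2026}. In our setting the error tends to zero for every weight, so a cycle cannot serve as a counterexample.

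\textit{Techniques.} Our examples prescribe the iterates first and fit a problem to them, as in \citep{bolte2024}, using the interpolation conditions of \citet{taylor2017}. Their rotational symmetry is inspired by the cycles of \citet{goujaud2025}. Our upper bound gives geometric weights to past gradients, which is the idea behind Zames--Falb multipliers \citep{zames1968,lessard2016}. We implement it by averaging quadratic upper models, in analogy with the lower models of \citet{drusvyatskiy2018}.

\subsection{Our contributions}

We study AFW with step sizes $\frac2{k+3}$ and a regularizer of initial weight $\mu_0=2\rho L$. Thus $\rho=0$ is AFW and $\rho=1$ is AGM. For $qL$-strongly convex objectives, $0\le q<1$, the worst-case rate over compact convex sets changes at
\begin{align}\label{eq.threshold}
\rho^*(q)=\begin{cases}1-\sqrt q+q,& 0\le q\le \frac14,\\[2pt] \frac34,&\frac14\le q<1.\end{cases}
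\end{align}
The rate is $\bigO(\frac1{k^2})$ for $\rho>\rho^*(q)$, and at most a logarithm is lost at equality (Theorem \ref{thm.upper}).

The main result is the converse (Theorem \ref{thm.lower}). For each $\bar\rho<\rho^*(q)$, there is a fixed problem on which no $\rho\in[0,\bar\rho]$ changes a single iterate of AFW, and $k\big(f(\bx_k)-f(\bx^*)\big)$ has a positive limit. The constraint is active and every subproblem has a unique solution. The dimension is finite, and it is six if $q=0$ or $\bar\rho<\frac34$. In particular, the general rate in \citep[Theorem 2]{li2020} cannot be improved to $o(\frac1k)$, even for a fixed strongly convex problem in $\mathbb R^6$.

For $q=0$ and $\rho<1$, we also find the worst asymptotic coefficient of $\frac1k$ up to an absolute factor. It is $(1-\rho)^2LD_*^2$, where $D_*$ is the diameter of the face of $\X$ that minimizes $\langle\nabla f(\bx^*),\cdot\rangle$ (Theorem \ref{thm.constant}). All proofs are in the Appendix.

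\textbf{Notation}. Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle a,b\rangle={\rm Re}(\bar ab)$, and write $\ii$ for the imaginary unit.

\section{Preliminaries}

The following conditions are in force throughout.

\begin{assumption}\label{as.1}
(Smoothness.) The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, where $L>0$.
\end{assumption}
\begin{assumption}\label{as.2}
(Convexity.) The function $f-\frac{qL}2\|\cdot\|^2$ is convex, where $q\in[0,1)$.
\end{assumption}
\begin{assumption}\label{as.3}
(Constraint set.) The set $\X$ is nonempty, compact and convex, and has diameter $D$.
\end{assumption}

With $q=0$, this is the general setting of \citep{li2020}. The method under study is Alg.~\ref{alg.main}.

\begin{algorithm}[H]
\caption{AFW with regularizer weight $\mu_0=2\rho L\ge0$}\label{alg.main}
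\begin{algorithmic}[1]
\State \textbf{Initialize:} $\bx_0=\bv_0\in\X$, $\bm\theta_0=\mathbf 0$
\For{$k=0,1,\dots$}
\State $\delta_k=\frac2{k+3}$, \quad $\mu_{k+1}=(1-\delta_k)\mu_k$
\State $\by_k=(1-\delta_k)\bx_k+\delta_k\bv_k$
\State $\bm\theta_{k+1}=(1-\delta_k)\bm\theta_k+\delta_k\nabla f(\by_k)$
\State $\bv_{k+1}\in\argmin_{\bx\in\X}\ \langle\bm\theta_{k+1},\bx\rangle+\frac{\mu_{k+1}}2\|\bx-\bx_0\|^2$
\State $\bx_{k+1}=(1-\delta_k)\bx_k+\delta_k\bv_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

For $\mu_0=0$, Line 6 is an FW step and the method is AFW. For $\mu_0=2L$, Line 6 minimizes over $\X$ the quadratic estimate sequence of AGM used in \citep{li2020}. Without a constraint, it reduces to the momentum update $\bv_{k+1}=\bv_k-\frac{\delta_k}{\mu_{k+1}}\nabla f(\by_k)$.

Let $A_k=\frac{(k+1)(k+2)}2$, $\bg_k=\nabla f(\by_k)$ and $\bz_k=-A_k\bm\theta_k$. Then $1-\delta_k=A_k/A_{k+1}$ and $\mu_k=\mu_0/A_k$. Unrolling the updates gives
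\begin{align}\label{eq.unroll}
A_k\bx_k=\bv_0+\sum_{j=1}^k(j+1)\bv_j,\qquad A_{k+1}\by_k=A_k\bx_k+(k+2)\bv_k,\qquad \bg_k=\frac{\bz_k-\bz_{k+1}}{k+2}.
\end{align}
A point $\bv_k\in\X$ solves its subproblem if and only if
\begin{align}\label{eq.opt}
\big\langle \bz_k-\mu_0(\bv_k-\bv_0),\,\bv_k-\bx\big\rangle\ge0,\quad\forall\,\bx\in\X.
\end{align}
Dividing $f$ and $\mu_0$ by $L$ leaves $\bx_k$, $\by_k$ and $\bv_k$ unchanged. We therefore take $L=1$ in all lemmas and proofs.

\section{Acceleration above the threshold}\label{sec.upper}

The usual analysis bounds $f(\bx_{k+1})$ by the quadratic upper model of $f$ at $\by_k$. This leaves a residual proportional to $(1-\rho)\|\bv_{k+1}-\bv_k\|^2$, and so it gives acceleration only for $\rho\ge1$. To do better, we retain the earlier upper models. Call $U$ a \textit{majorant} if it is a quadratic with Hessian $\bI$ and $U\ge f$ on $\mathbb R^d$. The next lemma shows that an average of majorants can be lowered.

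\begin{lemma}\label{lem.avg}
Let $U$ and $Q$ be majorants, and let $\be$ be the constant vector $\nabla Q-\nabla U$. For every $t\in[0,1]$, the function $tU+(1-t)Q-\frac{t(1-t)}{2(1-q)}\|\be\|^2$ is a majorant.
\end{lemma}

Applying Lemma \ref{lem.avg} at every iteration, with $t$ close to a parameter $\eta$, gives the following bound. Write
\[
\bd_j=\bv_{j+1}-\bv_j,\qquad \bs_j=\bv_j-\bx_j,\qquad \Delta_0=f(\bx_0)-f(\bx^*)+\rho L\|\bx_0-\bx^*\|^2 .
\]

\begin{lemma}\label{lem.master}
Let $\eta\in[0,\frac12]$, $\Lambda\ge\frac{1-q}{1-\eta^2}$ and $\beta_j=\frac{(j+1)(j+2)}{(j+3)^2}$. For every $k\ge1$,
\begin{align*}
A_k\big(f(\bx_k)-f(\bx^*)\big)\le\Delta_0&+\sum_{j=0}^{k-1}\Big[1-\rho-\Lambda\eta(1-\eta)\beta_j\Big]\|\bd_j\|^2\\
&+\sum_{j=1}^{k-1}\Big[(\Lambda-1)\beta_j+\frac{4\Lambda\eta}j\Big]\|\bs_j\|^2+2\Lambda\eta\|\bs_k\|^2 .
\end{align*}
\end{lemma}

The choice $\Lambda=1$ is allowed when $\eta\le\sqrt q$. The first bracket then tends to $1-\eta+\eta^2-\rho$. Minimizing over the allowed $\eta$ leads to \eqref{eq.threshold}.

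\begin{theorem}\label{thm.upper}
Under Assumptions \ref{as.1}--\ref{as.3}, Alg.~\ref{alg.main} satisfies
\[
f(\bx_k)-f(\bx^*)\le\frac{2\big(\Delta_0+LD^2E_k\big)}{(k+1)(k+2)},\quad\forall\,k\ge1,
\]
with each of the following choices of $E_k$:
\begin{enumerate}
\item[i)] $E_k=(1-\rho)_+k$, for every $\rho\ge0$;
\item[ii)] a constant depending only on $\rho$ and $q$, if $\rho>\rho^*(q)$;
\item[iii)] $E_k=\frac43(\eta^2-q)_+k+11\eta(1+\ln k)$, if $\rho\in[\frac34,1]$ and $\eta=\frac12-\sqrt{\rho-\frac34}$.
\end{enumerate}
\end{theorem}

Part i) is the standard estimate, included for comparison. At $\rho=\rho^*(q)$ we have $\eta\le\sqrt q$, so iii) gives $\bigO(\frac{\ln k}{k^2})$. The logarithm is absent when $q=0$.

\section{No acceleration below the threshold}\label{sec.lower}

\subsection{A problem on which the regularizer has no effect}

We construct a trajectory with a slow part and a fast part. The slow part of $\bv_k$ travels around a circle in steps of order $k^{-1/2}$. Its weighted average stays at distance of order $k^{-1/2}$ from the center, which produces an error of order $\frac1k$. The fast part is an orbit $\bO^k\hat\bv$ of an orthogonal matrix. In the simplest case it is one coordinate that alternates in sign.

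For this trajectory to come from Alg.~\ref{alg.main}, every pair of iterations must satisfy two inequalities. One expresses \eqref{eq.opt}, and the other expresses smoothness and convexity of $f$. The following definition records their limits for two late iterations that are $m$ steps apart.

\begin{definition}\label{def.pattern}
(Pattern.) Let $h\in(q,1)$, $c>0$ and $\lambda\in\mathbb R$. Let $\hat\bv,\hat\bg\in\mathbb R^r$, and let $\bO$ be an $r\times r$ orthogonal matrix that does not have $1$ as an eigenvalue. Put
\[
\nu=h-\lambda+\tfrac54c,\qquad \hat\by=\hat\bv+(\bI-\bO^{-1})^{-1}\hat\bv,\qquad \hat\bz=(\bI-\bO)^{-1}\hat\bg .
\]
These data form a pattern for $(q,\bar\rho)$ if, for every integer $m\ne0$,
\begin{align*}
S(m)&:=\tfrac h2m^2-\lambda m+\big\langle\hat\bz-\bar\rho\hat\bv,(\bI-\bO^m)\hat\bv\big\rangle>0,\\
F(m)&:=\tfrac12(h-q)(1-h)m^2+(1-q)\nu m+\big\langle\hat\bg-q\hat\by,(\bI-\bO^m)(\hat\by-\hat\bg)\big\rangle>0 .
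\end{align*}
\end{definition}

These limiting conditions are enough to produce an exact, infinite run of the algorithm.

\begin{lemma}\label{lem.realize}
Let $\bar\rho\in[0,1)$. Given a pattern for $(q,\bar\rho)$, there are $f$, $\X$ and $\bx_0\in\X$ in dimension $r+5$ that satisfy Assumptions \ref{as.1}--\ref{as.3} and have the following properties. For all $\rho\in[0,\bar\rho]$, the subproblems of Alg.~\ref{alg.main} have unique solutions, the iterates do not depend on $\rho$, and $k\big(f(\bx_k)-f(\bx^*)\big)\to c$. Moreover, $\nabla f(\bx^*)\ne\mathbf0$, and $\argmin_{\bx\in\X}\langle\nabla f(\bx^*),\bx\rangle$ has diameter at most $2\sqrt{1+\|\hat\bv\|^2}$.
\end{lemma}

Two of the five additional coordinates carry the circle. Two more carry a shrinking spiral, which keeps different revolutions apart. The last one connects the trajectory to the initialization of Alg.~\ref{alg.main}. It remains to decide when a pattern exists.

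\begin{lemma}\label{lem.pattern}
A pattern for $(q,\bar\rho)$ exists whenever $0\le\bar\rho<\rho^*(q)$. One can take $r=1$ if $\bar\rho<\frac34$. If $q=0$, one can take $r=1$, $c=(1-\bar\rho)^2/48$ and $\|\hat\bv\|^2\le\frac1{16}$.
\end{lemma}

Lemmas \ref{lem.realize} and \ref{lem.pattern}, followed by multiplication of $f$ by $L$, prove the main result.

\begin{theorem}\label{thm.lower}
Let $L>0$, $q\in[0,1)$ and $0\le\bar\rho<\rho^*(q)$. There are a finite-dimensional problem satisfying Assumptions \ref{as.1}--\ref{as.3} with $\nabla f(\bx^*)\neq\mathbf 0$, a point $\bx_0\in\X$, and a constant $c>0$ such that the following holds for every $\mu_0\in[0,2\bar\rho L]$. Each subproblem of Alg.~\ref{alg.main} has a unique solution, the iterates $\bx_k,\by_k,\bv_k$ equal those of AFW, and
\[
\lim_{k\to\infty}k\big(f(\bx_k)-f(\bx^*)\big)=cL .
\]
The dimension can be taken to be $6$ if $q=0$ or $\bar\rho<\frac34$. Otherwise it depends only on $q$ and $\bar\rho$.
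\end{theorem}

By Theorems \ref{thm.upper} and \ref{thm.lower}, the worst-case exponent of Alg.~\ref{alg.main} is never strictly between $1$ and $2$. For $q<\frac14$, the transition occurs strictly above the value $\rho=\frac34$ suggested by unconstrained quadratics. Also, no weight $\mu_0$ chosen independently of $L$ can give $o(\frac1k)$ on all smooth problems.

\textbf{What does this say about AFW?} An active constraint and unique subproblem solutions do not suffice for acceleration, even with strong convexity. This is consistent with the fast rates of \citet{li2020}, whose hypotheses also force the limiting linear function $\langle\nabla f(\bx^*),\cdot\rangle$ to have a single minimizer on $\X$. In our example that function is minimized on a whole face, and $\bv_k$ keeps jumping between its extreme points.

\subsection{The size of the slowdown}

Let $D_*$ be the diameter of $\X_*:=\argmin_{\bx\in\X}\langle\nabla f(\bx^*),\bx\rangle$. This set does not depend on the choice of $\bx^*$, since all solutions have the same gradient. For convex objectives, $D_*$ and the missing weight determine the worst coefficient of $\frac1k$.

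\begin{theorem}\label{thm.constant}
Let $q=0$ and $0\le\rho<1$. Under Assumptions \ref{as.1}--\ref{as.3}, Alg.~\ref{alg.main} satisfies
\[
\limsup_{k\to\infty}k\big(f(\bx_k)-f(\bx^*)\big)\le11(1-\rho)^2LD_*^2 .
\]
For some such problem in $\mathbb R^6$ and some $\bx_0$, the limit exists, is positive, and is at least $\frac1{204}(1-\rho)^2LD_*^2$.
\end{theorem}

The exponent thus jumps at $\rho=1$, while the coefficient of the slow term vanishes quadratically there. The standard estimate in Theorem \ref{thm.upper} i) gives only a linear dependence on $1-\rho$.

\section{Conclusions}

We found the exact regularizer weight that separates the FW rate from the accelerated rate in the family joining AFW to AGM. Below this weight, the regularizer can leave the whole run of AFW unchanged. For merely convex objectives, the full classical weight is necessary.

The lower bound is specific to Alg.~\ref{alg.main}. It makes no claim about other accelerated schemes, such as those that project a gradient step taken from $\by_k$. Our constraint sets have infinitely many extreme points, and our objectives need not be twice differentiable, so smaller weights may suffice on narrower classes. We have not determined whether the logarithm at $\rho=\rho^*(q)$ is needed when $q>0$.

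\begin{thebibliography}{99}\small
\bibitem[Bolte et~al.(2024)]{bolte2024} J.~Bolte, C.~W. Combettes, and E.~Pauwels. The iterates of the Frank--Wolfe algorithm may not converge. \emph{Mathematics of Operations Research}, 2024.
\bibitem[Canon and Cullum(1968)]{canon1968} M.~D. Canon and C.~D. Cullum. A tight upper bound on the rate of convergence of Frank--Wolfe algorithm. \emph{SIAM Journal on Control}, 1968.
\bibitem[Drusvyatskiy et~al.(2018)]{drusvyatskiy2018} D.~Drusvyatskiy, M.~Fazel, and S.~Roy. An optimal first order method based on optimal quadratic averaging. \emph{SIAM Journal on Optimization}, 2018.
\bibitem[Frank and Wolfe(1956)]{frank1956} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 1956.
\bibitem[Gasnikov and Nesterov(2018)]{gasnikov2018} A.~Gasnikov and Y.~Nesterov. Universal method for stochastic composite optimization problems. \emph{Computational Mathematics and Mathematical Physics}, 2018.
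\bibitem[Goujaud et~al.(2023)]{goujaud2023} B.~Goujaud, A.~Dieuleveut, and A.~Taylor. Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503, 2023.
\bibitem[Goujaud et~al.(2025)]{goujaud2025} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. \emph{Mathematical Programming}, 2025.
\bibitem[Grimmer and Liu(2026)]{grimmer2026} B.~Grimmer and N.~Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
\bibitem[Halbey et~al.(2026)]{halbey2026} J.~Halbey, D.~Deza, M.~Zimmer, C.~Roux, B.~Stellato, and S.~Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.
\bibitem[Jaggi(2013)]{jaggi2013} M.~Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem[Lan(2013)]{lan2013} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
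\bibitem[Lessard et~al.(2016)]{lessard2016} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 2016.
\bibitem[Li et~al.(2020)]{li2020} B.~Li, M.~Couti\~no, G.~B. Giannakis, and G.~Leus. How does momentum help Frank Wolfe? arXiv:2006.11116, 2020.
\bibitem[Mart\'inez-Rubio and Pokutta(2025)]{martinez2025} D.~Mart\'inez-Rubio and S.~Pokutta. Beyond short steps in Frank-Wolfe algorithms. arXiv:2501.18773, 2025.
\bibitem[Nesterov(2004)]{nesterov2004} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[O'Donoghue(2026)]{odonoghue2026} B.~O'Donoghue. Heavy-ball Frank-Wolfe can converge or cycle on the same problem depending on the split. arXiv:2612.18620, 2026.
\bibitem[Taylor et~al.(2017)]{taylor2017} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 2017.
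\bibitem[Tseng(2008)]{tseng2008} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem[Wirth et~al.(2023)]{wirth2023} E.~Wirth, T.~Kerdreux, and S.~Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. In \emph{AISTATS}, 2023.
\bibitem[Zames and Falb(1968)]{zames1968} G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM Journal on Control}, 1968.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proofs for Section \ref{sec.upper}}

\subsection{Averaged majorants}

\begin{proof}[Proof of Lemma \ref{lem.avg}]
Subtract $\frac q2\|\cdot\|^2$ from $f$, $U$ and $Q$, and call the results $f_0$, $U_0$ and $Q_0$. Then $f_0$ is convex, and $U_0$ and $Q_0$ have Hessian $(1-q)\bI$. For all $\bx$ and $\bd$,
\begin{align*}
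f_0(\bx)&\le tU_0\big(\bx+(1-t)\bd\big)+(1-t)Q_0(\bx-t\bd)\\
&=tU_0(\bx)+(1-t)Q_0(\bx)+t(1-t)\Big[\frac{1-q}2\|\bd\|^2-\langle\be,\bd\rangle\Big].
\end{align*}
Take $\bd=\be/(1-q)$ and add back $\frac q2\|\bx\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.master}]
Let $\ell_k(\bx)=f(\by_k)+\langle\bg_k,\bx-\by_k\rangle$, and define the scaled estimate sequence
\[
\Psi_k(\bx)=f(\bx_0)+\rho\|\bx-\bx_0\|^2+\sum_{j<k}(j+2)\ell_j(\bx).
\]
The point $\bv_k$ minimizes $\Psi_k$ over $\X$, so $\Psi_k(\bv_{k+1})\ge\Psi_k(\bv_k)+\rho\|\bd_k\|^2$. Since $\ell_k$ is affine,
\begin{align}\label{eq.psi}
\Psi_{k+1}(\bv_{k+1})-\Psi_k(\bv_k)\ge\rho\|\bd_k\|^2+A_{k+1}\ell_k(\bx_{k+1})-A_k\ell_k(\bx_k).
\end{align}

The function $Q_k=\ell_k+\frac12\|\cdot-\by_k\|^2$ is a majorant. Put $U_0=Q_0$ and
\[
t_k=\frac{\eta A_k}{A_{k+1}},\qquad\be_k=\nabla Q_k-\nabla U_k,\qquad U_{k+1}=t_kU_k+(1-t_k)Q_k-\frac{t_k(1-t_k)}{2(1-q)}\|\be_k\|^2 .
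\]
Every $U_k$ is a majorant by Lemma \ref{lem.avg}. Write $U_k(\bx)=Q_k(\bx)+r_k-\langle\be_k,\bx-\by_k\rangle$. We have $U_k\ge f\ge\ell_k+\frac q2\|\cdot-\by_k\|^2$. Evaluating at $\by_k+\be_k/(1-q)$ gives
\begin{align}\label{eq.rk}
r_k\ge\frac{\|\be_k\|^2}{2(1-q)}.
\end{align}

Let $W_k=A_kU_k(\bx_k)-\Psi_k(\bv_k)$, so that $W_0=0$. From $U_k\ge f$, $\Psi_k(\bv_k)\le\Psi_k(\bx^*)$ and $\ell_j\le f$, we get
\begin{align}\label{eq.gap}
A_k\big(f(\bx_k)-f(\bx^*)\big)\le\Delta_0+W_k .
\end{align}
Now $\bx_{k+1}-\by_k=\delta_k\bd_k$ and $\by_k-\bx_k=\delta_k\bs_k$. Also $\frac12A_{k+1}\delta_k^2\le1$ and $\frac12A_k\delta_k^2=\beta_k$. Hence \eqref{eq.psi} yields
\begin{align*}
W_{k+1}-W_k&\le A_{k+1}(U_{k+1}-\ell_k)(\bx_{k+1})-A_k(U_k-\ell_k)(\bx_k)-\rho\|\bd_k\|^2\\
&\le(1-\rho)\|\bd_k\|^2-\beta_k\|\bs_k\|^2\\
&\qquad-A_k\Big[(1-\eta)r_k+\frac{\eta(1-t_k)}{2(1-q)}\|\be_k\|^2+\delta_k\langle\be_k,\bs_k+\eta\bd_k\rangle\Big]\\
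&\stackrel{(a)}{\le}(1-\rho)\|\bd_k\|^2-\beta_k\|\bs_k\|^2-A_k\Big[\frac{\|\be_k\|^2}{2\Lambda}+\delta_k\langle\be_k,\bs_k+\eta\bd_k\rangle\Big]\\
&\stackrel{(b)}{\le}(1-\rho)\|\bd_k\|^2-\beta_k\|\bs_k\|^2+\Lambda\beta_k\|\bs_k+\eta\bd_k\|^2 .
\end{align*}
Here (a) uses \eqref{eq.rk}, $t_k\le\eta$ and the condition on $\Lambda$, and (b) maximizes over $\be_k$. Next,
\[
\|\bs_k+\eta\bd_k\|^2=(1-\eta)\|\bs_k\|^2+\eta\|\bs_k+\bd_k\|^2-\eta(1-\eta)\|\bd_k\|^2,\qquad \bs_k+\bd_k=\frac{k+3}{k+1}\bs_{k+1}.
\]
Therefore
\begin{align*}
W_{k+1}-W_k\le{}&\big[1-\rho-\Lambda\eta(1-\eta)\beta_k\big]\|\bd_k\|^2+(\Lambda-1)\beta_k\|\bs_k\|^2\\
&+\Lambda\eta\Big[\frac{k+2}{k+1}\|\bs_{k+1}\|^2-\beta_k\|\bs_k\|^2\Big].
\end{align*}
Sum these inequalities and use $\bs_0=\mathbf0$. Since $1-\beta_j\le\frac3{j+3}$, we have $\frac{j+1}j-\beta_j\le\frac4j$ for $j\geq1$. The lemma now follows from \eqref{eq.gap}.
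\end{proof}

\subsection{Proof of Theorem \ref{thm.upper}}
\begin{proof}
We apply Lemma \ref{lem.master} with $\|\bd_j\|,\|\bs_j\|\le D$. Part i) follows from $\eta=0$ and $\Lambda=1$.

For ii), the case $q=0$ is contained in i). If $q>0$, choose $0<\eta<\min\{\sqrt q,\frac12\}$ with $\rho>1-\eta(1-\eta)$. Then choose $\Lambda<1$ so close to $1$ that $\Lambda\ge\frac{1-q}{1-\eta^2}$ and $\rho>1-\Lambda\eta(1-\eta)$. Both brackets in Lemma \ref{lem.master} have negative limits. Their positive parts thus have finite sums, which depend only on $\rho$ and $q$.

For iii), we have $\eta(1-\eta)=1-\rho$. Take $\Lambda=\max\{1,\frac{1-q}{1-\eta^2}\}\le\frac43$. The two brackets are at most
\begin{align}\label{eq.brackets}
\frac{3\eta}{j+3}\qquad\text{and}\qquad\frac43(\eta^2-q)_++\frac{16\eta}{3j},
\end{align}
respectively, and $2\Lambda\eta\le\frac83\eta$. Summation gives the claim.
\end{proof}

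\section{Proofs for Section \ref{sec.lower}}

\subsection{Interpolation}

We use the following form of the interpolation theorem of \citet{taylor2017}. Its short proof is included because our data set is infinite.

\begin{lemma}\label{lem.interp}
Let $\by_k,\bg_k\in\mathbb R^d$ and $\varphi_k\in\mathbb R$ be bounded sequences. Put $\bu_k=\by_k-\bg_k$ and $\bw_k=\bg_k-q\by_k$. Suppose that
\[
F_{k,j}:=\varphi_j-\varphi_k-\langle\bw_k,\bu_j-\bu_k\rangle\ge0,\quad\forall\,j,k.
\]
Then some $f$ satisfies Assumptions \ref{as.1} and \ref{as.2} with $L=1$, and
\begin{align}\label{eq.values}
\nabla f(\by_k)=\bg_k,\qquad f(\by_k)=\frac q2\|\by_k\|^2+\frac1{1-q}\Big(\varphi_k+\frac12\|\bw_k\|^2\Big),\quad\forall\,k.
\end{align}
\end{lemma}
\begin{proof}
The function $\varphi(\bu)=\sup_k\{\varphi_k+\langle\bw_k,\bu-\bu_k\rangle\}$ is finite and convex. By hypothesis, $\varphi(\bu_k)=\varphi_k$ and $\bw_k\in\partial\varphi(\bu_k)$. Its Moreau envelope $\psi(\bx)=\min_{\bu}\{\varphi(\bu)+\frac12\|\bx-\bu\|^2\}$ is convex with a $1$-Lipschitz gradient. At $\bu_k+\bw_k=(1-q)\by_k$, the envelope has value $\varphi_k+\frac12\|\bw_k\|^2$ and gradient $\bw_k$. Take $f(\by)=\frac q2\|\by\|^2+\frac1{1-q}\psi\big((1-q)\by\big)$.
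\end{proof}

\subsection{The trajectory at late iterations}

Fix a pattern for $(q,\bar\rho)$. Constants in this subsection may depend on it. Let $\omega_1=\sqrt{2h/c}$. Choose $\omega_2>0$ such that $\omega_2/\omega_1$ is a quadratic irrational and $h_2:=c\omega_2^2/2$ lies in $(q,1)$. For $k\ge1$, put
\[
\xi_k=(1-k^{-1/4})^{1/2}e^{2\ii\omega_1\sqrt k},\qquad\zeta_k=k^{-1/8}e^{2\ii\omega_2\sqrt k},\qquad\bar\bv_k=(\xi_k,\zeta_k).
\]
Note that $\|\bar\bv_k\|=1$. In $\mathbb C^2\times\mathbb R^r$, define $\bv_0=\bz_0=\mathbf0$ and
\[
\bv_k=\big(\xi_k,\ \zeta_k,\ \bO^k\hat\bv\big),\qquad
\bz_k=\Big(\Big(ck+\frac{2\ii\lambda\sqrt k}{\omega_1}\Big)\xi_k,\ ck\zeta_k,\ 2\bO^k\hat\bz\Big).
\]
Define $\bx_k$, $\by_k$ and $\bg_k$ by \eqref{eq.unroll}. At this stage they are only sequences, and $f$ and $\X$ are not yet specified.

\begin{lemma}\label{lem.expand}
As $k\to\infty$,
\begin{align}
\frac k2\by_k&=\Big(\Big(\frac{\sqrt k}{\ii\omega_1}+\frac32+\frac{3c}{4h}\Big)\xi_k,\ \frac{\sqrt k}{\ii\omega_2}\zeta_k,\ \bO^k\hat\by\Big)+o(1),\label{eq.yexp}\\
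\frac k2\bg_k&=\Big(\Big(\frac{h\sqrt k}{\ii\omega_1}+\frac{h-c}2+\lambda\Big)\xi_k,\ \frac{h_2\sqrt k}{\ii\omega_2}\zeta_k,\ \bO^k\hat\bg\Big)+o(1).\label{eq.gexp}
\end{align}
\end{lemma}
\begin{proof}
Both $\xi_k$ and $\zeta_k$ have the form $\alpha(k)e_k$, where $e_k=e^{2\ii\omega\sqrt k}$. The amplitude $\alpha$ is bounded, with $\alpha'(t)=\bigO(t^{-9/8})$ and $\alpha''(t)=\bigO(t^{-17/8})$ for $t\ge2$. For fixed $a$ and $m$, Taylor's formula gives
\begin{align}\label{eq.taylor}
(k+m)^ae_{k+m}=k^ae_k\Big[1+\frac{\ii\omega m}{\sqrt k}+\frac{am-\omega^2m^2/2}k+\frac{C_{a,m}}{k^{3/2}}+\bigO(k^{-2})\Big]
\end{align}
for a constant $C_{a,m}\in\mathbb C$. In particular, $\sqrt ke_k-\sqrt{k-1}e_{k-1}=\ii\omega e_k+\bigO(k^{-1/2})$. Hence $\sum_{j\le k}e_j=\bigO(\sqrt k)$.

Let $p(t)=\frac{t^{3/2}}{\ii\omega}+\big(\frac12+\frac3{2\omega^2}\big)t+b\sqrt t$. Apply \eqref{eq.taylor} with $m=-1$ to each term. The terms of order $\sqrt k$ cancel, and $b\in\mathbb C$ can be chosen to match the terms of order one, so that
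\[
p(k)e_k-p(k-1)e_{k-1}=(k+1)e_k+\bigO(k^{-1/2}).
\]
Summation by parts yields
\[
\sum_{j=1}^k(j+1)\alpha(j)e_j=\alpha(k)p(k)e_k-\sum_{j=1}^{k-1}\big(\alpha(j+1)-\alpha(j)\big)p(j)e_j+\bigO(\sqrt k).
\]
In the last sum, the coefficient of $e_j$ is $\bigO(j^{3/8})$ and its increments are $\bigO(j^{-5/8})$. A second summation by parts bounds that sum by $\bigO(k^{7/8})$. Adding $(k+2)\alpha(k)e_k$, we find that the corresponding coordinate of $A_{k+1}\by_k$ is
\[
\Big[\frac{k^{3/2}}{\ii\omega}+\Big(\frac32+\frac3{2\omega^2}\Big)k\Big]\alpha(k)e_k+o(k).
\]
The partial sums of $\bO^j$ are bounded, so in the same way
\[
\sum_{j=1}^k(j+1)\bO^j\hat\bv=k\bO^k(\bI-\bO^{-1})^{-1}\hat\bv+\bigO(1).
\]
Now \eqref{eq.yexp} follows from $\frac k{2A_{k+1}}=\frac1k+\bigO(k^{-2})$, $\omega_1^2=2h/c$ and $\zeta_k\to0$.

For \eqref{eq.gexp}, use \eqref{eq.taylor} with $m=1$, together with $k(\alpha(k+1)-\alpha(k))\to0$. This gives
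\[
\bz_k-\bz_{k+1}=\Big(\big(-\ii c\omega_1\sqrt k-c+\tfrac12c\omega_1^2+2\lambda\big)\xi_k,\ -\ii c\omega_2\sqrt k\,\zeta_k,\ 2\bO^k\hat\bg\Big)+o(1).
\]
Multiply by $\frac k{2(k+2)}$ and substitute $c\omega_1^2=2h$ and $c\omega_2^2=2h_2$.
\end{proof}

The next lemma is the reason for including the coordinate $\zeta_k$.

\begin{lemma}\label{lem.sep}
Along any sequence of pairs $(k,j)$ with $\min\{j,k\}\to\infty$ and $|j-k|\to\infty$, we have $\sqrt k\|\bar\bv_j-\bar\bv_k\|\to\infty$.
\end{lemma}
\begin{proof}
Suppose that $\|\bar\bv_j-\bar\bv_k\|=\bigO(k^{-1/2})$ along a subsequence. Comparing $|\zeta_j|$ with $|\zeta_k|$ gives $j/k=1+\bigO(k^{-3/8})$. Thus $\tau:=\sqrt j-\sqrt k=\bigO(k^{1/8})$. Comparing arguments in the two coordinates gives integers $m_1,m_2$ with
\[
\omega_1\tau=\pi m_1+\bigO(k^{-1/2}),\qquad\omega_2\tau=\pi m_2+\bigO(k^{-3/8}).
\]
Hence $m_1=\bigO(k^{1/8})$ and $|m_1\omega_2/\omega_1-m_2|=\bigO(k^{-3/8})$. If $m_1\ne0$, Liouville's inequality for a quadratic irrational bounds the latter quantity below by a positive constant times $1/|m_1|$. So $m_1=0$ for large $k$. Then $|j-k|=|\tau|(\sqrt j+\sqrt k)=\bigO(1)$, a contradiction.
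\end{proof}

Let $\bB$ be the positive definite map that multiplies the three blocks by $\frac{h-q}{1-h}$, $\frac{h_2-q}{1-h_2}$ and $1$. Use the notation of Lemma \ref{lem.interp} with $\varphi_k=\frac12\langle\bu_k,\bB\bu_k\rangle$. Also put
\[
S^\rho_{k,j}=\langle\bz_k-2\rho\bv_k,\bv_k-\bv_j\rangle .
\]

\begin{lemma}\label{lem.tail}
There are $K$ and $\sigma>0$ such that $S^\rho_{k,j}\ge\sigma$ and $F_{k,j}\ge0$ for all distinct $j,k\ge K$ and all $\rho\in[0,\bar\rho]$.
\end{lemma}
\begin{proof}
The vectors $\bv_k$, $k\ge1$, have equal norms. So $S^\rho_{k,j}=S^{\bar\rho}_{k,j}+(\bar\rho-\rho)\|\bv_k-\bv_j\|^2$, and it suffices to treat $\rho=\bar\rho$. If the lemma fails, then for each $n$ there are distinct $j,k\ge n$ with $S^{\bar\rho}_{k,j}<\frac1n$ or $F_{k,j}<0$. Pass to a subsequence along which either $j-k$ is constant or $|j-k|\to\infty$. We show that both $S^{\bar\rho}_{k,j}$ and $k^2F_{k,j}$ have limits in $(0,\infty]$, which is a contradiction.

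We use the exact formulas
\begin{align}
S^{\bar\rho}_{k,j}&=\Big(\frac{ck}2-\bar\rho\Big)\|\bar\bv_j-\bar\bv_k\|^2-\frac{2\lambda\sqrt k}{\omega_1}\langle\ii\xi_k,\xi_j-\xi_k\rangle+2\big\langle\hat\bz-\bar\rho\hat\bv,(\bI-\bO^{j-k})\hat\bv\big\rangle,\label{eq.Sexact}\\
F_{k,j}&=\frac12\big\langle\bu_j-\bu_k,\bB(\bu_j-\bu_k)\big\rangle-\langle\bw_k-\bB\bu_k,\bu_j-\bu_k\rangle.\label{eq.Fexact}
\end{align}
Write $\hat\bu=\hat\by-\hat\bg$ and $\hat\bw=\hat\bg-q\hat\by$. In the first block, $\bw_k-\bB\bu_k$ equals $\frac{1-q}{1-h}(\bg_k-h\by_k)$. The same holds in the second block with $h_2$ in place of $h$. Lemma \ref{lem.expand} therefore gives
\begin{align}\label{eq.resid}
\frac k2(\bw_k-\bB\bu_k)=\Big(-\frac{1-q}{1-h}\nu\xi_k,\ 0,\ \bO^k(\hat\bw-\hat\bu)\Big)+o(1).
\end{align}

\textit{Case 1: $j-k=m\ne0$ is fixed.} By \eqref{eq.taylor} and Lemma \ref{lem.expand},
\begin{align*}
\sqrt k(\bar\bv_j-\bar\bv_k)&=(\ii\omega_1m\xi_k,\ 0)+o(1),\\
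\frac k2(\bu_j-\bu_k)&=\big((1-h)m\xi_k,\ 0,\ \bO^k(\bO^m-\bI)\hat\bu\big)+o(1).
\end{align*}
Insert these expansions and \eqref{eq.resid} into \eqref{eq.Sexact} and \eqref{eq.Fexact}. Using $\frac12\|(\bO^m-\bI)\hat\bu\|^2=\langle\hat\bu,(\bI-\bO^m)\hat\bu\rangle$, we obtain
\[
S^{\bar\rho}_{k,j}\to2S(m)>0,\qquad k^2F_{k,j}\to4F(m)>0 .
\]

\textit{Case 2: $|j-k|\to\infty$.} By Lemma \ref{lem.sep}, $\Gamma:=\sqrt k\|\bar\bv_j-\bar\bv_k\|\to\infty$. Then \eqref{eq.Sexact} gives $S^{\bar\rho}_{k,j}=\frac c2\Gamma^2+\bigO(\Gamma+1)\to\infty$.

By Lemma \ref{lem.expand}, $\bu_k=k^{-1/2}\mathbf J\bar\bv_k+\bigO(\frac1k)$ for a fixed injective linear map $\mathbf J$. Since $\bar\bv_j$ and $\bar\bv_k$ are unit vectors, the triangle inequality gives
\[
\big\|j^{-1/2}\bar\bv_j-k^{-1/2}\bar\bv_k\big\|\ge\max\Big\{\big|j^{-1/2}-k^{-1/2}\big|,\ \frac\Gamma{2k}\Big\}.
\]
For $j\ge k/2$, this implies $k\|\bu_j-\bu_k\|\ge c'\Gamma-\bigO(1)$ with a constant $c'>0$. For large $j<k/2$, it implies $\|\bu_j-\bu_k\|\ge c''j^{-1/2}\ge c''k^{-1/2}$ with a constant $c''>0$. Thus $k\|\bu_j-\bu_k\|\to\infty$. Since $\bB$ is positive definite and \eqref{eq.resid} is bounded, \eqref{eq.Fexact} gives $k^2F_{k,j}\to\infty$.
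\end{proof}

\subsection{Proof of Lemma \ref{lem.realize}}

\begin{proof}
We replace the first $K$ iterations and then add one coordinate. Four positive constants $H$, $M$, $T$ and $\gamma$ will be chosen, in this order.

\textit{Step 1: the early iterations.} Let $R_0=\sqrt{1+\|\hat\bv\|^2}$ be the common norm of the $\bv_k$, $k\ge1$, and put
\[
\bp=\tfrac12\big(A_K\bx_K-(A_K-3)\bv_K\big).
\]
Since $\bx_k\to\mathbf0$, we may enlarge $K\ge3$ so that $\|\bp\|\ge R_0+1$. Keep $\bv_0=\bz_0=\mathbf0$, and redefine
\[
(\bv_1,\bz_1)=(\bp,M\bp),\qquad(\bv_k,\bz_k)=(\bv_K,\bz_K)\quad\text{for }2\le k<K.
\]
Recompute the other sequences from \eqref{eq.unroll} and their definitions. As $\sum_{j=2}^K(j+1)=A_K-3$, the point $\bx_K$ is unchanged. Hence nothing changes for $k\ge K$.

Because $\|\bz_k\|=\bigO(k)$, there is $H\geq1$, independent of $M$, such that
\begin{align}\label{eq.H}
S^\rho_{k,j}\ge-(H-1)k\qquad\text{for }k\ge2,\ j\in\{0,1\},\ \rho\in[0,\bar\rho].
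\end{align}
Take $M=3H+3$. For $j\ne1$ we have $\|\bv_j\|\le R_0$, and so
\begin{align}\label{eq.M}
S^\rho_{1,j}=(M-2\rho)\langle\bp,\bp-\bv_j\rangle\ge3H+1 .
\end{align}
The sequences $\by_k$ and $\bg_k$ are now fixed and bounded. Thus $F_{k,j}\ge-C_0$ for a constant $C_0$ and all $j,k$.

\textit{Step 2: the extra coordinate.} Let $\gamma=\max\{2T,2H/T\}$, with $T$ to be fixed in Step 3. Set
\[
\tilde\bv_k=(\bv_k,t_k),\qquad t_0=T,\qquad t_1=H/\gamma\le T/2,\qquad t_k=0\quad(k\ge2).
\]
By \eqref{eq.unroll}, these points determine $\tilde\bx_k$ and $\tilde\by_k=(\by_k,a_k)$, where
\[
a_0=T,\qquad a_1=\frac{T+5t_1}6,\qquad a_k=\frac{T+2t_1}{A_{k+1}}\quad(k\ge2).
\]
Prescribe the gradients $\tilde\bg_k=(\bg_k,\,ha_k+\gamma)$, and let $\tilde\bz_k=-\sum_{j<k}(j+2)\tilde\bg_j$.

\textit{Step 3: the objective.} Put $\tilde\varphi_k=\varphi_k+(1-h)\big(\frac{h-q}2a_k^2+\gamma a_k\big)$. For the extended data, the quantities in Lemma \ref{lem.interp} are
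\[
\tilde F_{k,j}=F_{k,j}+\tfrac12(h-q)(1-h)(a_j-a_k)^2 .
\]
They vanish if $j=k$, and they are nonnegative for $j,k\ge K$ by Lemma \ref{lem.tail}. The sequence $a_k$ decreases, with $a_k-a_{k+1}\ge T(A_{k+1}^{-1}-A_{k+2}^{-1})$ for all $k\geq0$. So if $j\ne k$ and $\min\{j,k\}<K$, then $|a_j-a_k|\ge c_KT$, where $c_K>0$ depends only on $K$. Choose $T$ with $\frac12(h-q)(1-h)c_K^2T^2\ge C_0$. Lemma \ref{lem.interp} then supplies $f$ with $\nabla f(\tilde\by_k)=\tilde\bg_k$ for all $k$.

\textit{Step 4: the constraint set.} Let $\X$ be the closed convex hull of the bounded set $\{\tilde\bv_k\}_{k\ge0}$, and start the algorithm at $\tilde\bv_0$. Fix $\rho\in[0,\bar\rho]$ and $k\ge1$. The vector in \eqref{eq.opt} is
\[
\mathbf n_k:=\tilde\bz_k-2\rho(\tilde\bv_k-\tilde\bv_0)=(\bz_k-2\rho\bv_k,\,-\gamma b_k),
\]
where
\[
b_k=A_k-1+\frac h\gamma\sum_{j<k}(j+2)a_j-\frac{2\rho}\gamma(T-t_k).
\]
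The last two terms have opposite signs. Each has magnitude at most $(A_k-1)T/\gamma\le\frac12(A_k-1)$. Hence $b_k\ge\frac12(A_k-1)\ge k$ and $b_1\le3$. Consider
\[
\langle\mathbf n_k,\tilde\bv_k-\tilde\bv_j\rangle=S^\rho_{k,j}+\gamma b_k(t_j-t_k).
\]
For $j,k\ge2$, this is at least $\sigma$ unless $\tilde\bv_j=\tilde\bv_k$, by Lemma \ref{lem.tail}. For $k\ge2$ and $j\le1$, it is at least $1$, by \eqref{eq.H} and $\gamma t_j\ge H$. For $k=1$ and $j\ne1$, it is at least $1$, by \eqref{eq.M} and $\gamma b_1t_1\le3H$.

The margin is uniform in $j$, so $\tilde\bv_k$ is the unique maximizer of $\langle\mathbf n_k,\cdot\rangle$ over $\X$. For $\rho=0$, this says that $\tilde\bv_k$ is the unique solution of the subproblem. For $\rho>0$, the same follows from \eqref{eq.opt} and strict convexity of the subproblem. By induction, Alg.~\ref{alg.main} generates $\tilde\bx_k,\tilde\by_k,\tilde\bv_k$ for every $\rho\in[0,\bar\rho]$.

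\textit{Step 5: the error.} We have $\tilde\by_k\to\mathbf0$ and $\tilde\bg_k\to(\mathbf0,\gamma)$. Thus $\mathbf0\in\X$ and $\nabla f(\mathbf0)=(\mathbf0,\gamma)\neq\mathbf0$. The last coordinate is nonnegative on $\X$, so $\bx^*=\mathbf0$ is a solution. The face on which that coordinate vanishes is the closed convex hull of $\{\tilde\bv_k\}_{k\ge2}$. Its diameter is at most $2R_0$.

Lemma \ref{lem.expand} gives $\sqrt k\by_k=(\frac2{\ii\omega_1}\xi_k,0,\mathbf0)+o(1)$ and $\sqrt k\bg_k=h\sqrt k\by_k+o(1)$. The extra coordinate contributes a constant plus $\bigO(k^{-2})$ to the value in \eqref{eq.values}. By continuity, this constant is $f(\mathbf0)$. Therefore
\[
k\big(f(\tilde\by_k)-f(\mathbf0)\big)\to\frac4{\omega_1^2}\Big[\frac q2+\frac{(h-q)(1-h)+(h-q)^2}{2(1-q)}\Big]=\frac{2h}{\omega_1^2}=c .
\]
Finally, $\bx_k-\by_k=\bigO(k^{-1})$, $\bg_k=\bigO(k^{-1/2})$, and the last coordinate of $\tilde\bx_k-\tilde\by_k$ is $\bigO(k^{-2})$. Smoothness gives $f(\tilde\bx_k)-f(\tilde\by_k)=\bigO(k^{-3/2})$, which completes the proof.
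\end{proof}

\subsection{Proof of Lemma \ref{lem.pattern}}

\begin{proof}
The three cases below cover all $\bar\rho<\rho^*(q)$. In the first two we take $r=1$, $\bO=-1$ and $\hat\bv=n>0$. Then $\hat\by=\frac32n$ and $\hat\bz=\frac12\hat\bg$. Let $\chi_m$ equal $1$ for odd $m$ and $0$ for even $m$.

\textit{Case 1: $q=0$.} Let $\epsilon=1-\bar\rho\in(0,1]$, and choose
\[
h=\frac\epsilon4,\qquad c=\frac{\epsilon^2}{48},\qquad\lambda=\frac{(1+\epsilon)h}4,\qquad n^2=\frac h4,\qquad\hat\bg=n .
\]
Substitution gives
\[
\frac{S(m)}h=\frac{m^2}2-\frac{1+\epsilon}4m+\frac{2\epsilon-1}4\chi_m,\qquad
\frac{F(m)}h=\Big(\frac12-\frac\epsilon8\Big)m^2+\Big(\frac34-\frac{7\epsilon}{48}\Big)m+\frac{\chi_m}4 .
\]
We have $S(1)/h=\epsilon/4$, and $S(m)/h\ge\frac12$ for all other $m\ne0$. Also $F(-1)/h=\epsilon/48$, and $F(m)>0$ for $m>0$. For $m\le-2$, positivity follows from $(\frac12-\frac\epsilon8)|m|\ge\frac34$.

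\textit{Case 2: $\bar\rho<\frac34$.} Take any $h\in(q,1)$, and let $\hat\bg=\hat\by$. Choose $\lambda\in(0,h)$ close to $h$ and $c>0$ small, so that $0<\nu<\frac12(h-q)(1-h)$. Then $F(m)>0$ for all $m\ne0$. Moreover,
\[
S(m)=\tfrac h2m^2-\lambda m+\big(\tfrac32-2\bar\rho\big)n^2\chi_m .
\]
This is positive for $m<0$ and for $m\ge2$. It is positive for $m=1$ when $n$ is large.

\textit{Case 3: $0<q<\frac14$.} Here the fast part uses many frequencies. Let $h=\sqrt q$, so that $h\in(q,\frac12)$ and $\rho^*:=\rho^*(q)=h+(1-h)^2$. Define
\[
R(z)=\big(1-(1-h)z\big)(1-h+hz).
\]
Both zeros of $R$ lie outside the closed unit disc. Also $R(1)=h$, and $|R|\le2$ on the unit circle.

Take $n>0$ and a positive integer $P$, both to be fixed later. Index the coordinates of $\mathbb C^P$ by the $P$ solutions $z$ of $z^P=-1$. In coordinate $z$, let $\bO$ multiply by $z$, and set
\[
\hat v_z=\frac n{\sqrt P\,|R(z)|},\qquad\hat g_z=\Big[\frac{h\big(1+|1-z|^2\big)}{1-\bar z}+(1-h)^2\Big]\hat v_z .
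\]
We have $\hat y_z=\frac{2-\bar z}{1-\bar z}\hat v_z$ and $\hat z_z=\hat g_z/(1-z)$. Expanding with $|1-z|^2=2-z-\bar z$ gives
\begin{align*}
\hat y_z-\hat g_z&=\frac{(1-h\bar z)(1-h+hz)}{1-\bar z}\,\hat v_z,\qquad
\hat g_z-q\hat y_z=\frac{\big(1-(1-h)\bar z\big)(1-hz)}{1-\bar z}\,\hat v_z,\\
\overline{\hat z_z-\rho^*\hat v_z}&=\frac{h-(1-h)^2(1-\bar z)}{|1-z|^2}\,\hat v_z=\frac{\bar zR(z)+hzR(\bar z)}{(1+h)|1-z|^2}\,\hat v_z .
\end{align*}
Introduce
\[
G_1(u)=\frac u{R(u)},\qquad G_2(u)=\frac{(1-hu)^2}{R(u)},\qquad
I_m(G)=\frac1P\sum_z\frac{{\rm Re}\big[G(\bar z)(1-z^m)\big]}{|1-z|^2}.
\]
The preceding identities become
\begin{align}
\big\langle\hat\bz-\rho^*\hat\bv,(\bI-\bO^m)\hat\bv\big\rangle&=\frac{n^2}{1+h}\big[I_m(G_1)+hI_{-m}(G_1)\big],\label{eq.SI}\\
\big\langle\hat\bg-q\hat\by,(\bI-\bO^m)(\hat\by-\hat\bg)\big\rangle&=n^2I_m(G_2).\label{eq.FI}
\end{align}

We claim that, for $G\in\{G_1,G_2\}$ and all $m\ne0$,
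\begin{align}\label{eq.claim}
I_m(G)\ge-\frac{G(1)}2m-\frac{Cm^2}P,
\end{align}
where $C$ depends only on $h$. To prove it, consider
\[
J_l=\frac1P\sum_z\frac{1-{\rm Re}\,z^l}{|1-z|^2},\qquad l\in\mathbb Z.
\]
For $l\geq1$, the summand is $\frac12|1+z+\dots+z^{l-1}|^2$. Since $\sum_zz^a=0$ for $0<|a|<P$, we get $J_l=|l|/2$ for $|l|\le P$. The sequence $J_l$ is even and has period $2P$. Hence $0\le J_l\le|l|/2$ and $\big|J_l-|l|/2\big|\le l^2/P$ for every $l$.

Write $G(u)=\sum_{l\ge0}c_lu^l$. The coefficients are real and decay geometrically. Thus, uniformly in $m\ne0$,
\[
I_m(G)=\sum_{l\ge0}c_l(J_{m-l}-J_l)=-\frac{G(1)}2m+\sum_{l\ge0}c_l(m-l)_++\bigO\Big(\frac{m^2}P\Big).
\]
The last sum is zero for $m<0$. For $m>0$, it is the coefficient of $u^m$ in $uG(u)/(1-u)^2$. Because $h<\frac12$, each of
\[
\frac1{(1-u)(1-h+hu)},\quad\frac1{1-u},\quad\frac1{1-(1-h)u},\quad\frac{1-hu}{1-u},\quad\frac{1-hu}{1-(1-h)u}
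\]
has nonnegative Taylor coefficients. Now $G_1(u)/(1-u)^2$ is $u$ times the product of the first three. Likewise, $G_2(u)/(1-u)^2$ is the product of the first and the last two. This proves \eqref{eq.claim}.

Put $\lambda_0=\frac{1-h}{2h(1+h)}$. Since $G_1(1)=1/h$ and $G_2(1)=(1-h)^2/h$, the quantities \eqref{eq.SI} and \eqref{eq.FI} are at least
\[
-n^2\lambda_0m-\frac{Cn^2m^2}P\qquad\text{and}\qquad-(1-q)n^2\lambda_0m-\frac{Cn^2m^2}P,
\]
respectively. One choice of $\lambda$ cancels both of these linear terms. Namely, take $c=1$ and $\lambda=h+\frac54-n^2\lambda_0$, so that $\nu=n^2\lambda_0$. Then
\begin{align*}
F(m)&\ge\Big[\frac12(h-q)(1-h)-\frac{Cn^2}P\Big]m^2,\\
S(m)&\ge\Big[\frac h2-\frac{Cn^2}P\Big]m^2-2|m|+(\rho^*-\bar\rho)\big\langle\hat\bv,(\bI-\bO^m)\hat\bv\big\rangle .
\end{align*}
The last inner product equals $\sum_z\hat v_z^2(1-{\rm Re}\,z^m)$. It is always nonnegative, and it is at least $n^2/4$ for $0<|m|<P$.

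Choose $n$ with $(\rho^*-\bar\rho)n^2>16/h$. Then choose $P>8/h$ with $Cn^2/P<\min\{\frac h4,\frac12(h-q)(1-h)\}$. This makes $F(m)$ positive for all $m\ne0$. The expression $\frac h4m^2-2|m|$ is always at least $-4/h$, and it is positive for $|m|\ge P$. Hence $S(m)>0$ for all $m\ne0$ as well.
\end{proof}

\subsection{Proof of Theorem \ref{thm.constant}}

\begin{proof}
For the lower bound, apply Lemmas \ref{lem.realize} and \ref{lem.pattern} with $q=0$ and $\bar\rho=\rho$. The limit is $(1-\rho)^2/48$, and $D_*^2\le4(1+\frac1{16})=\frac{17}4$.

For the upper bound, Theorem \ref{thm.upper} i) gives $f(\bx_k)\to f(\bx^*)$. Since $\by_k-\bx_k\to\mathbf0$, also $f(\by_k)\to f(\bx^*)$. By \citep[Theorem 2.1.5]{nesterov2004} and optimality of $\bx^*$,
\[
\tfrac12\|\nabla f(\by)-\nabla f(\bx^*)\|^2\le f(\by)-f(\bx^*)-\langle\nabla f(\bx^*),\by-\bx^*\rangle\le f(\by)-f(\bx^*),\quad\forall\,\by\in\X .
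\]
Hence $\bg_k\to\nabla f(\bx^*)$, and therefore $\bm\theta_k\to\nabla f(\bx^*)$. As $\mu_k\to0$, every cluster point of $\{\bv_k\}$ lies in $\X_*$. Every cluster point of $\{\bx_k\}$ solves \eqref{eq.prob}, so it also lies in $\X_*$. It follows that $\limsup\|\bd_k\|\le D_*$ and $\limsup\|\bs_k\|\le D_*$.

Multiply the inequality of Lemma \ref{lem.master} by $k/A_k$ and let $k\to\infty$. If $\rho<\frac34$, the choice $\eta=0$, $\Lambda=1$ bounds the limit superior by $2(1-\rho)D_*^2\le8(1-\rho)^2D_*^2$. If $\rho\ge\frac34$, then \eqref{eq.brackets} bounds it by $\frac83\eta^2D_*^2$. Here $\eta=\frac{1-\rho}{1-\eta}\le2(1-\rho)$, so this is at most $\frac{32}3(1-\rho)^2D_*^2$.
\end{proof}

\end{document}
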